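# Marginal Likelihoods from a Bounded Number of Non-Gaussian Factors in a Random Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved Laplace approximation of Ruli, Sartori and Ventura splits a normalised integrand into $d$ scalar conditional densities and corrects each of them for non-normality. We show that, after a uniformly random rotation, only a bounded number of these factors need correcting. The assumption is that the normalised integrand $p$ and its covariance matrix $\Sigma$ satisfy $(\operatorname{tr}\Sigma)^{1/2}\int|\nabla p|\le\kappa d$. This allows heavy tails, truncation and exponentially many modes. We keep at most $N$ factors, chosen sequentially, and replace each of the others by the normal density with the same quartiles. The resulting estimate of the integral is unbiased. Its mean relative error is at most $\varepsilon$, in every dimension, once $N$ exceeds a polynomial in $\kappa/\varepsilon$. For strongly log-concave integrands with bounded condition number, keeping the last $N$ factors gives error $O(N^{-1/2})$. For the multivariate $t$ density, no choice of $N$ factors gives error $o(1/N)$ uniformly in $d$. The results take the conditional locations, scales and retained factors as given, and do not bound the cost of computing them.

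## 1 Background

Bayesian marginal likelihoods, and the likelihoods of generalised linear mixed models (GLMM), are integrals

$$
I=\int_{\mathbb R^d}H(x)\,dx,\qquad H=e^{-h}.
$$

Laplace's formula treats $p=H/I$ as a normal density. Ruli, Sartori and Ventura (2016) address the case in which $d$ is large, or the sample small, and $p$ is far from normal. They combine the identity $I=H(x)/p(x)$ (Chib, 1995) with the factorisation

$$
p(x)=\prod_{q=1}^d f_q(x_q\mid x_{1:q-1}).\tag{1}
$$

Each factor is approximated as in Tierney and Kadane (1986) and re-normalised by a scalar integration. The method performs very well on heavy-tailed densities and on crossed random effects. Its theory, however, has $d$ fixed and the sample size $n$ large, and multimodal integrands and boundary modes are left open.

Expansions in growing dimension have been studied by Shun and McCullagh (1995), Ogden (2021) and Tang and Reid (2021). Katsevich and Katsevich (2026) bring their range arbitrarily close to $d=o(n)$. Egéa et al. (2026) treat concentrating densities with finitely many modes. These results need the information per variable to grow. It does not grow when, for example, each random effect enters six binary observations.

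We ask how many factors of (1) are really non-normal when there is no large sample. In a fixed coordinate system, all of them can be. Random coordinates behave differently. Most scalar projections are nearly normal under thin-shell and weak-correlation conditions (Sudakov, 1978; Diaconis and Freedman, 1984). Rates are given by Reeves (2017) and by Bobkov, Chistyakov and Götze (2020). For isotropic log-concave densities, $d^c$ random coordinates are jointly nearly normal, for a small $c>0$ (Klartag, 2007; Eldan and Klartag, 2008). Closest to our setting, Reeves and Pfister (2016) follow about $d$ successive noisy random measurements of a vector with independent, identically distributed entries. They bound the accumulated non-normality by $O(d^{1-c})$.

A small relative error in $I$ requires more: the non-normality summed over all the uncorrected factors must be small. We prove that this holds in a random frame once a bounded number of factors is set aside. The bound depends only on the required accuracy and on the quantity $\kappa$ in (3) below.

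Section 2 gives the approximation, the theorem and its proof. Section 3 treats examples, including a lower bound and a faster rate under strong log-concavity. Section 4 discusses what remains open.

## 2 The sequential normal approximation

### 2.1 Definition and main result

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write TV for total variation distance and

$$
D(f,g)=1-\int\sqrt{fg}
$$

for squared Hellinger distance. Thus $\sqrt D$ is a metric and $D\le\mathrm{TV}\le\sqrt{2D}$.

For a density $f$ on $\mathbb R$, let $\gamma_f$ be the normal density with the same first and third quartiles, and put $\delta(f)=D(f,\gamma_f)$. For every normal density $\gamma$ and every density $g$,

$$
\delta(f)\le CD(f,\gamma),\qquad \delta(f)\le CD(f,g)+C\delta(g).\tag{2}
$$

Indeed, if $D(f,\gamma)=s$ is small, the distribution functions differ by at most $\sqrt{2s}$. The quartiles then differ by at most $C\sqrt s$ standard deviations of $\gamma$, so $D(\gamma,\gamma_f)\le Cs$. The second inequality follows from the first with $\gamma=\gamma_g$.

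We assume that $p$ has a finite covariance matrix $\Sigma$ and that, for some $\kappa\ge1$,

$$
(\operatorname{tr}\Sigma)^{1/2}\int|\nabla p|\le\kappa d.\tag{3}
$$

For smooth $h$ the integral is $E|\nabla h(X)|$, where $X\sim p$. In general it is the total mass of the distributional gradient, so jumps are allowed. The standard normal density satisfies (3) with $\kappa=1$.

Let $u_1,\dots,u_d$ be a uniformly distributed orthonormal frame. From now on, (1) is taken in the coordinates $x_q=u_q^{\mathsf T}x$. Where the conditioning values have zero density, we take $f_q$ to be standard normal. Put $\delta_q=\delta(f_q)$, which depends on $u_{1:q}$ and $x_{1:q-1}$.

> **Scheme 1.** Sequential normal approximation with budget $N\ge1$.
>
> **Step 1.** Draw the frame.
>
> **Step 2.** For $q=1,\dots,d$, set $\hat f_q=f_q$ if $\delta_q>1/N$ and fewer than $N$ factors have been kept so far. Otherwise set $\hat f_q=\gamma_{f_q}$. Draw $x_q$ from $\hat f_q$.
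>
> **Step 3.** With $\hat p=\prod_q\hat f_q$, return $\hat I=H(x)/\hat p(x)$.

**Theorem 2.1.** *Assume (3), and let $X\sim p$ be independent of the frame. For every $d$ and every $t>0$, the factors along $X$ satisfy*

$$
E\min\Big\{1,\ \sum_{q=1}^d\min(\delta_q,t)\Big\}\le C(\kappa^{90}t)^{1/145}.\tag{4}
$$

*The output of Scheme 1 satisfies $E\hat I=I$ and*

$$
E\,|\hat I/I-1|\le 2E\,\mathrm{TV}(p,\hat p)\le C(\kappa^{90}/N)^{1/290}.\tag{5}
$$

The exponents have not been optimised. What matters is that they are fixed and that $d$ does not appear.

The proof runs as follows. A factor is nearly normal if the current conditional law lies in a thin shell, has no tight clusters, and has small cumulants of orders two to four. Each cumulant evolves almost as a martingale, with fluctuations driven by the next cumulant. A bounded martingale can accumulate little quadratic variation while it is near the origin, as in Tanaka's formula. Since the covariance is near the origin at all but a bounded number of steps, the higher cumulants are small in total over those steps.

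The hierarchy of cumulants is familiar from stochastic localisation (Eldan, 2013). Charging correlations to the information gained from random observations goes back at least to Montanari (2008).

### 2.2 Three lemmas

The first lemma is a discrete form of standard facts about Hellinger processes (Jacod and Shiryaev, 2003, Chaps. IV–V).

**Lemma 2.2.** *In a fixed frame, let $p=\prod f_q$ and $p'=\prod f'_q$ be products of conditional densities. Put $\mathcal D=\sum_qD(f_q,f'_q)$ and $z=E_p\min(1,\mathcal D)$. Then*

$$
z/4\le \mathrm{TV}(p,p')\le6\sqrt z .
$$

**Proof.** Write $D_q=D(f_q,f_q')$ and $\pi=\prod(1-D_q)$. Let $g$ be the density with factors $\sqrt{f_qf_q'}/(1-D_q)$, using $f_q$ when $D_q=1$. Then $\sqrt{pp'}=\pi g$, so

$$
D(p,p')=\int(1-\pi)g .
$$

Since $g\ge\min(p,p')$, we get $\int(1-\pi)p\le2\,\mathrm{TV}(p,p')$. The lower bound follows from $1-\pi\ge\min(1,\mathcal D)/2$.

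For the upper bound, suppose first that $\mathcal D\le1/2$ everywhere. Then

$$
(1-\pi)g\le2\mathcal D\sqrt{pp'}\le 4\mathcal Dp+\tfrac14(\sqrt p-\sqrt{p'})^2 .
$$

Integrating gives $D(p,p')\le8z$, so $\mathrm{TV}(p,p')\le4\sqrt z$. In general, replace $f_q'$ by $f_q$ from the first index at which the partial sum of the $D_q$ exceeds $1/2$. This leaves $p'$ unchanged on $\{\mathcal D\le1/2\}$. Hence $\int(p-p')_+\le P_p(\mathcal D>1/2)+4\sqrt z\le6\sqrt z$. ∎

We now fix some notation. Let $\mathcal F_q$ be generated by $u_{1:q}$ and $X_{1:q}$, and let $P_q$ project onto the orthogonal complement of $u_{1:q}$. Write $m=d-q$. Given $\mathcal F_q$, the law $\mu_q$ of $X$ is the normalised restriction of $p$ to an $m$-dimensional affine space $F_q$. The next direction $\theta=u_{q+1}$ is uniform on the unit sphere of the range of $P_q$, independently of $X$. Put

$$
U_q=P_qX/\sqrt m,\qquad L=\sqrt{m/(m-1)}\,(\mathrm{Id}-\theta\theta^{\mathsf T}),
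$$

so that $U_{q+1}=LU_q$.

For a symmetric tensor $A$, let $\|A\|$ be its Hilbert–Schmidt norm, $A\theta$ its contraction with $\theta$, and $\operatorname{tr}A$ its contraction over two indices. The map $L$ acts on every index. The moments of the sphere give

$$
\begin{gathered}
E|Lx|^2=|x|^2,\qquad \operatorname{var}|Lx|^2\le2|x|^4/m^2,\\
E\|A\theta\|^2=\frac{\|A\|^2}{m},\qquad E\|A\theta\|^6\le \frac{C\|A\|^6}{m^3},\qquad
E\|A\theta\theta\|^2=\frac{\|\operatorname{tr}A\|^2+2\|A\|^2}{m(m+2)}.
\end{gathered}\tag{6}
$$

In particular, $|P_qx|^2/(d-q)$ is a martingale for each fixed $x$.

The second lemma removes tight clusters from all the conditional laws at once.

**Lemma 2.3.** *Let $p$ be smooth and positive with $\int|\nabla p|<\infty$, and let $r>0$. There are decreasing $\mathcal F_q$-measurable sets $G_q$, $0\le q\le d-2$, such that*

$$
P(X\notin G_{d-2})\le12\,r\,d^{-1/2}\int|\nabla p| .
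$$

*Under the unnormalised restriction of $\mu_q$ to $G_q$, the density of $U_q$ is at most $e^2$ divided by the volume of an $m$-dimensional ball of radius $2r$.*

**Proof.** For $i\in\mathbb Z$, let $B_i=\{e^i<p\le e^{i+1}\}$ and $B_i^+=B_{i-1}\cup B_i\cup B_{i+1}$. Let $\tau_i$ be the first $q\le d-2$ at which $B_i^+\cap F_q$ has volume at most that of an $m$-dimensional ball of radius $2r\sqrt m$. Set $\tau_i=\infty$ if there is no such $q$.

Let $G_q$ be the union of the $B_i$ with $\tau_i>q$. On $B_i$ the density of $\mu_q$ is at most $e^2/\operatorname{vol}(B_i^+\cap F_q)$. This gives the second claim.

For the first claim, let $v$ be a function on $\mathbb R^m$ that vanishes outside a set whose volume is at most that of a ball of radius $s$. The sharp $L^1$ Sobolev inequality and Hölder's inequality give

$$
\int|v|\le (s/m)\int|\nabla v| .
$$

On $\{\tau_i=q\}$, apply this on $F_q$ to $v=p\,\chi(\log p)$. Here $\chi$ is the piecewise linear cutoff that equals one on $[i,i+1]$ and zero outside $(i-1,i+2)$. We obtain

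$$
\mu_q(B_i)\le4r\,E\big\{m^{-1/2}|P_q\nabla h(X)|\,1_{B_i^+}(X)\mid\mathcal F_q\big\}.
$$

The variable in braces is a nonnegative supermartingale for the filtration generated by $X$ and $u_{1:q}$. Optional stopping gives

$$
P(X\in B_i,\ \tau_i<\infty)\le4r\,d^{-1/2}\int_{B_i^+}|\nabla p| .
$$

Summing over $i$ completes the proof. ∎

The third lemma bounds a single factor. It uses the two-copy computation of a projected density, as in Reeves (2017).

Let $U$ have a bounded density on $\mathbb R^m$, $m\ge3$, and let $U^*$ be an independent copy. With $\tilde U=U-EU$, define

$$
\begin{gathered}
V=E|\tilde U|^2,\qquad a=|\tilde U|^2-V,\qquad \rho=Ea^2,\qquad b=E(a\tilde U),\\
Q_k=E(\tilde U^{\mathsf T}\tilde U^*)^k=\|E\tilde U^{\otimes k}\|^2,\qquad
\Gamma=E\big\{|U-U^*|^{-1};\ |U-U^*|<r\big\}.
\end{gathered}
$$

**Lemma 2.4.** *Suppose that $0<r\le1$, $V\le1$ and $|a|\le r^2/8$ almost surely. Let $D_\theta$ be the squared Hellinger distance between the law of $\theta^{\mathsf T}U$ and the normal law with the same mean and variance. For uniform $\theta$,*

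$$
ED_\theta\le Cr^{-10}(Q_3+Q_4+\rho^2+|b|^2)+Cm^{-2}+Cm^6\Gamma .
$$

**Proof.** If $V<r^2/4$, Markov's inequality gives $\Gamma\ge1/2$ and there is nothing to prove. Otherwise put

$$
\xi=\tilde U/\sqrt V,\qquad A=a/V,\qquad R=\xi^{\mathsf T}\xi^* .
$$

Then $|A|\le1/2$ and $|R|\le3/2$. By scale invariance we may replace $\theta$ by a standard normal vector $g$. Let $f$ be the density of $g^{\mathsf T}\xi$ given $g$, and let $1+s$ be its variance. Since $s$ is a centred Gaussian quadratic form,

$$
Es^2=2ER^2,\qquad Es^4\le C(ER^2)^2\le CER^4 .
$$

Let $\phi$ and $\gamma$ be the $N(0,1)$ and $N(0,1+s)$ densities. Put $\ell(y)=\phi(y)\{1+s(y^2-1)/2\}$ and $T^2=12\log m$. Pointwise,

$$
(\sqrt f-\sqrt\gamma)^2\le2(f-\gamma)^2/\phi+\phi\,1\{\gamma<\phi/2\}.
$$

Suppose that $|s|\le1/10$. Then $\gamma(y)<\phi(y)/2$ forces $|s|y^2\ge c$, so the last term integrates to at most $Cs^4$. Also

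$$
\int(\gamma-\ell)^2/\phi=(1-s^2)^{-1/2}-1-s^2/2\le Cs^4 .
$$

If $|s|>1/10$, then $D_\theta\le1\le Cs^4$. Given $\xi$, the variable $g^{\mathsf T}\xi$ is normal with variance at most $3/2$, so $P(|g^{\mathsf T}\xi|>T)\le2m^{-4}$. Together these facts give

$$
ED_\theta\le CE\int_{-T}^T\frac{(f-\ell)^2}{\phi}+CER^4+Cm^{-2}.
$$

Over the whole line, $\int f\ell/\phi=\int\ell^2/\phi=1+s^2/2$. By Cauchy–Schwarz, $E\int_{|y|>T}f|\ell|/\phi\le Cm^{-2}$. Therefore

$$
ED_\theta\le C\Big(E\int_{-T}^T\frac{f^2}{\phi}-1-ER^2\Big)+CER^4+Cm^{-2}.\tag{7}
$$

Let $\varphi$ be the joint density of $(g^{\mathsf T}\xi,g^{\mathsf T}\xi^*)$ given $\xi,\xi^*$. We claim that

$$
E\int_{-T}^Tf^2/\phi\le E\int_{-T}^T\varphi(y,y)/\phi(y)\,dy .
$$

To see this, write $f(y)$ as a limit of averages over short intervals and apply Fatou's lemma. Dominated convergence applies on the right. Indeed $\varphi\le C/\operatorname{dist}(\xi^*,\mathbb R\xi)$, which is integrable because $\xi^*$ has a bounded density and $m\ge3$.

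For a pair with $|U-U^*|<r$, the inner integral is at most $e^{T^2/2}/|\xi-\xi^*|$. Such pairs contribute at most $m^6\Gamma$.

For any other pair, $2(1-R)+A+A^*\ge r^2/V$. Hence $1-R\ge r^2/(4V)\ge2\max(|A|,|A^*|)$. A Gaussian integration gives

$$
\int_{\mathbb R}\frac{\varphi(y,y)}{\phi(y)}\,dy=\{(1-R)^2-AA^*\}^{-1/2}
\le\frac1{1-R}+\frac{AA^*}{2(1-R)^3}+\frac{(AA^*)^2}{(1-R)^5}.
$$

Expanding in $R$, the right side is at most

$$
\Pi+C(V/r^2)^5\{R^4+(AA^*)^2\},\qquad 
\Pi=1+R+R^2+R^3+\tfrac12AA^*+\tfrac32RAA^* .
$$

The polynomial $\Pi$ is bounded, so extending its expectation to the close pairs costs at most $C\Gamma$. Since $E\xi=0$ and $EA=0$,

$$
E\Pi=1+ER^2+(Q_3+\tfrac32|b|^2)/V^3 .
$$

The terms $1+ER^2$ cancel in (7). Finally, $ER^4=Q_4/V^4$, $E(AA^*)^2=\rho^2/V^4$ and $r^2/4\le V\le1$. ∎

### 2.3 Proof of Theorem 2.1

**Reductions.** It suffices to prove (4) when $p$ has been convolved with a normal density of small variance. Convolution does not increase $\int|\nabla p|$. As the variance tends to zero, $\Sigma$ converges and $p$ converges in total variation. Lemma 2.2 and (2) then transfer (4) to the limit, with a larger constant. So we take $p$ smooth and positive.

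Fix $\eta\in(0,1)$. Translate and rescale so that $EX=0$ and $\operatorname{tr}\Sigma=\eta d$. Then $\int|\nabla p|\le\kappa\sqrt{d/\eta}$. Put

$$
r=\eta^{3/2}/\kappa,\qquad \alpha=\eta^{1/2}r^5/48,\qquad \beta=\alpha^4,\qquad M=\lceil10/\beta^2\rceil .
$$

We shall show that the left side of (4) is at most

$$
C\eta+Ct\alpha^{-18}.\tag{8}
$$

This is immediate if $d\le M$, so assume $d>M$.

**Step 1: trimming.** We construct decreasing $\mathcal F_q$-measurable sets $S_q$ and a moving centre $x^\circ$, starting from $\mathbb R^d$ and $x^\circ=0$. At time $q$ write $U=U_q$ and $W=P_q(X-x^\circ)/\sqrt m$. The *current law* is $\mu_q$ conditioned on the current set.

At each time $q\le d-M$, perform the following operations in order, always taking moments under the current law.

(a) Remove the points outside $G_q$, and those with $|U|>1$.

(b) If $\operatorname{var}|W|^2\le\beta^2$, remove the points with $\big||W|^2-E|W|^2\big|>\alpha$.

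(c) If $|EW|>\alpha$, move $x^\circ$ to the current mean of $X$.

The remaining set is $S_q$. It is left unchanged after time $d-M$, or once it has $\mu_q$-measure zero. Unless stated otherwise, quantities at time $q$ refer to the state after (c). In that state $|U|\le1$, $|EW|\le\alpha$ and $|W|\le3$.

For quantities $\zeta_q$, write

$$
\mathsf S[\zeta]=\sum_{0\le q<d-M}E\big[1\{X\in S_q\}\,\zeta_q\big].
$$

In particular $\mathsf S[m^{-2}]\le\beta^2$.

We shall telescope expectations of the form $E[1\{X\text{ not yet removed}\}\Psi]$, where $\Psi$ is a function of the current state. In such an expectation, a removal of conditional probability $\pi$ replaces $\Psi$ by $(1-\pi)\Psi^{\rm new}$. The expected sum of these probabilities, up to the removal of $X$, is at most one.

**Step 2: cumulants.** Let $K_k$ be the $k$th cumulant tensor of $U$ under the current law, and let $K_2^0=K_2-(V/m)\mathrm{Id}$. We prove that

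$$
\mathsf S\big[\|K_2^0\|^2+\|K_2\|_{\rm op}^2\big]\le C,\qquad 
\mathsf S\big[(Q_3+Q_4)\,1\{\|K_2\|\le\beta\}\big]\le C\beta^{1/2}.\tag{9}
$$

Condition on $\mathcal F_q$ and on $X\in S_q$. Put $Y=\sqrt m\,\theta^{\mathsf T}\tilde U$, so that $EY^6\le C$. Let $E'$ denote expectation given also $(\theta,Y)$. Define

$$
\begin{gathered}
\Delta_1=E'\tilde U,\qquad \Delta_2=E'\tilde U^{\otimes2}-K_2,\\
\Delta_3=E'\tilde U^{\otimes3}-K_3-3\operatorname{Sym}(\Delta_1\otimes K_2),
\end{gathered}
$$

where Sym averages over permutations of the indices. For $k=1,2,3$,

$$
E(\Delta_k\mid\theta)=0,\qquad E(Y\Delta_k\mid\theta)=\sqrt m\,K_{k+1}\theta .\tag{10}
$$

Before the next trimming, the cumulants of $U_{q+1}$ are

$$
\begin{gathered}
K_1'=L(K_1+\Delta_1),\qquad K_2'=L(K_2+\Delta_2-\Delta_1^{\otimes2}),\\
K_3'=L\{K_3+\Delta_3-3\operatorname{Sym}(\Delta_1\otimes\Delta_2)+2\Delta_1^{\otimes3}\}.
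\end{gathered}
$$

All these tensors have norm at most $C$, and

$$
\|K_k'-LK_k-L\Delta_k\|\le C\sum_{j<k}\|L\Delta_j\|^2.\tag{11}
$$

Let $\psi$ be either of the convex functions $\|\cdot\|^2$ and $(\beta^2+\|\cdot\|^2)^{3/4}$. Both are bounded and Lipschitz on bounded sets, uniformly in $\beta\le1$. We first check that applying $L$ costs little. For a symmetric $k$-tensor $A$,

$$
\|A\|^2-k\|A\theta\|^2\le\Big(\frac{m-1}m\Big)^k\|LA\|^2\le\|A\|^2.\tag{12}
$$

Hence, by (6), $\|LA\|^2=\|A\|^2(1+\zeta)$ with $E\zeta\ge-C/m^2$ and $E\zeta^2\le C/m^2$. Since $(1+x)^{3/4}\ge1+3x/4-x^2$ for $x\ge-1$, both choices of $\psi$ satisfy

$$
E\psi(LK_k)\ge\psi(K_k)-C/m^2 .
$$

Define the convexity remainder

$$
\mathcal R_k=\psi(LK_k+L\Delta_k)-\psi(LK_k)-\langle\nabla\psi(LK_k),L\Delta_k\rangle\ge0 .
$$

The linear term has mean zero by (10). So (11) gives

$$
E\psi(K_k')\ge\psi(K_k)+E\mathcal R_k-C\sum_{j<k}E\|L\Delta_j\|^2-C/m^2 .
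$$

A removal of probability $\pi$ changes the cumulants by at most $C\pi$, because $|LU|\le\sqrt2$. Telescoping therefore yields

$$
\mathsf S[\mathcal R_k]\le C+C\sum_{j<k}\mathsf S\big[\|L\Delta_j\|^2\big].
$$

For the first choice of $\psi$ we have $\mathcal R_k=\|L\Delta_k\|^2$. Induction on $k$ now shows that, for both choices,

$$
\mathsf S[\mathcal R_k]\le C\qquad(k=1,2,3).\tag{13}
$$

Next we bound $\mathcal R_k$ from below. Let $\Xi_k=\sqrt m\,Y\,L(K_{k+1}\theta)$. By (10), (12) and (6),

$$
E\langle L\Delta_k,\Xi_k\rangle=mE\|L(K_{k+1}\theta)\|^2
\ge\Big(1-\frac{2k}{m+2}\Big)\|K_{k+1}\|^2-\frac{k\,\|\operatorname{tr}K_{k+1}\|^2}{m+2}.\tag{14}
$$

For $k=1$ the right side equals $m\|K_2^0\|^2/(m+2)$. Also $E\|\Xi_1\|^2\le C\|K_2^0\|^2$, because $L\theta=0$. Cauchy–Schwarz gives $\|K_2^0\|^2\le CE\|L\Delta_1\|^2$. Together with (13) and $\|K_2\|_{\rm op}\le\|K_2^0\|+1/m$, this proves the first part of (9).

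Now let $k=2$ or $3$. We have

$$
\operatorname{tr}K_3=E(a\tilde U),\qquad \operatorname{tr}K_4=E(a\tilde U\tilde U^{\mathsf T})-2K_2^2 .
$$

Both have squared norm at most $C\|K_2\|_{\rm op}$, since $|a|\le C$ and $\|K_2\|^2\le\|K_2\|_{\rm op}$. Suppose that $\|K_2\|\le\beta$. Since $Q_3,Q_4\le CQ_2=C\|K_2\|^2$, we also have $\|K_3\|,\|K_4\|\le C\beta$. Hölder's inequality and (6) then give

$$
E\|\Xi_k\|^2+\beta^{-1}E\|\Xi_k\|^3\le C\|K_{k+1}\|^2 .
$$

Use the second choice of $\psi$. Its Hessian at $x$ is at least $\frac34(\beta^2+\|x\|^2)^{-1/4}\mathrm{Id}$. Writing $z=\|L\Delta_k\|$, we obtain

$$
\min(z^2,\beta^{1/2}z^{3/2})\le C\beta^{1/2}\mathcal R_k .
$$

For all $z,y\ge0$,

$$
zy\le\min(z^2,\beta^{1/2}z^{3/2})+y^2+y^3/\beta .
$$

Apply this with $y=\lambda\|\Xi_k\|$, where $\lambda$ is a small absolute constant. By (14) and $m\ge10$,

$$
\|K_{k+1}\|^2\le C\beta^{1/2}E\mathcal R_k+C\|K_2\|_{\rm op}/m .
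$$

The first term on the right sums to at most $C\beta^{1/2}$ by (13). The second sums to at most $C\beta$ by Cauchy–Schwarz and the first part of (9).

Finally, $Q_3=\|K_3\|^2$ and $Q_4\le2\|K_4\|^2+18\|K_2\|^4$. When $\|K_2\|\le\beta$, we have $\|K_2\|^4\le2\beta^2\|K_2^0\|^2+2/m^2$. This proves the second part of (9).

**Step 3: the radius.** The expectation of $1\{X\text{ not yet removed}\}|W|^2$ starts below one. It is preserved by each observation, by (6), and is not increased by removals. Each move of the centre lowers $E|W|^2$ by at least $\alpha^2$. So the expected number of moves before $X$ is removed is at most $\alpha^{-2}$.

Put $Z=|W|^2$, $\omega=\operatorname{var}Z$ and $w=\operatorname{cov}(Z,U)$. The variables $m(\theta^{\mathsf T}W)^2$ and $\sqrt m\,Y\theta^{\mathsf T}w$ are functions of $(\theta,Y)$. Their covariances with $Z$ are $\omega$ and $|w|^2$. Their second moments are at most $C$ and $C|w|^2$. Hence

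$$
\operatorname{var}(E'Z)\ge c(\omega^2+|w|^2).
$$

Let $Z_+=|LW|^2$, and let $\omega'$ be its variance given $(\theta,Y)$. By (6), $E(Z_+\mid W)=Z$ and $E(Z_+-Z)^2\le C/m^2$. So $\operatorname{var}Z_+\le\omega+C/m^2$ and $\operatorname{var}(E'Z_+)\ge\frac12\operatorname{var}(E'Z)-C/m^2$. Subtracting gives

$$
E\omega'\le\omega-c(\omega^2+|w|^2)+C/m^2.\tag{15}
$$

Any removal satisfies $(1-\pi)\omega^{\rm new}\le\omega$. It therefore increases neither the telescoped $\omega$ nor the telescoped $\min(\omega,\beta^2)$. A removal in (b) takes place when $\omega\le\beta^2$, and satisfies the stronger bound

$$
(1-\pi)\omega^{\rm new}\le\omega-\pi\alpha^2 .
$$

A move of the centre increases $\omega$ by at most $C$, and $\min(\omega,\beta^2)$ by at most $\beta^2$.

Telescope both quantities, starting after operation (a) at time zero. By (15), the first gives

$$
\mathsf S[\omega^2]\le C\alpha^{-2}.\tag{16}
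$$

For the second, use (15) when $\omega\le\beta^2$, and note that $\min(\omega,\beta^2)$ cannot increase otherwise. This gives

$$
\mathsf S\big[(\omega^2+|w|^2)1\{\omega\le\beta^2\}\big]+\alpha^2P\{X\text{ is removed by (b)}\}\le C\beta^2\alpha^{-2}.\tag{17}
$$

The martingale $|U_q|^2$ has mean $\eta$, so it ever exceeds one with probability at most $\eta$. Combining this with Lemma 2.3 and (17),

$$
P(X\text{ is ever removed})\le\eta+12r\kappa\eta^{-1/2}+C\alpha^4\le C\eta.\tag{18}
$$

**Step 4: summing the factors.** Call a time $q<d-M$ *quiet* if the condition in (b) held, the centre was not moved, and $\|K_2\|\le\beta$.

At any other time the centre was moved, or $\omega>\beta^2$, or $\|K_2^0\|^2>\beta^2/2$. By (9), (16) and the bound on the number of moves,

$$
\mathsf S[1\{\text{not quiet}\}]\le C\alpha^{-2}\beta^{-4}=C\alpha^{-18}.\tag{19}
$$

At a quiet time $\omega\le\beta^2$, because (b) removes the largest deviations, and $|Z-EZ|\le2\alpha$. The identity

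$$
a=Z-EZ-2(EW)^{\mathsf T}\tilde U
$$

then gives $|a|\le6\alpha\le r^2/8$. It also gives

$$
\rho^2+|b|^2\le C\big(\omega^2+|w|^2+\alpha^2\|K_2\|_{\rm op}^2\big).
$$

By the density bound of Lemma 2.3, $\Gamma\le C2^{-m}/\{r\mu_q(S_q)\}$. Since $E[1\{X\in S_q\}/\mu_q(S_q)]\le1$, we have $\mathsf S[m^6\Gamma]\le C\beta^2/r$.

Let $\tilde f_{q+1}$ be the density of $X_{q+1}$ under the current law, or $f_{q+1}$ if $\mu_q(S_q)=0$. Lemma 2.4, together with (2), (9) and (17), gives

$$
\mathsf S\big[\delta(\tilde f_{q+1})1\{\text{quiet}\}\big]\le Cr^{-10}(\beta^{1/2}+\beta^2\alpha^{-2}+\alpha^2)\le C\eta.\tag{20}
$$

It remains to undo the trimming. Along almost every $x$ that is never removed,

$$
\tilde f_{q+1}(x_{q+1})=\int_{F_{q+1}\cap S_q}p\ \Big/\int_{F_q\cap S_q}p ,
$$

where the last numerator is $p(x)$. The sets $S_q$ decrease, so the product $\tilde p=\prod\tilde f_q$ satisfies $\tilde p(x)\ge p(x)$. By (18), $E\,\mathrm{TV}(p,\tilde p)\le C\eta$. Lemma 2.2 gives

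$$
E\min\Big\{1,\sum_qD(f_q,\tilde f_q)\Big\}\le C\eta .
$$

By (2),

$$
\min(\delta_q,t)\le CD(f_q,\tilde f_q)+C\min\{\delta(\tilde f_q),t\}.
$$

Use (18) for the removed paths and (20) for the quiet times. Charge $t$ to each of the last $M$ factors and to each time counted in (19). This proves (8).

Now $\alpha^{-18}=C\kappa^{90}\eta^{-144}$. Taking $\eta=(\kappa^{90}t)^{1/145}$ proves (4), which is trivial if this number is at least one.

**Step 5: the estimate.** Take $t=1/N$. If $\sum_q\min(\delta_q,t)\le1$, at most $N$ factors have $\delta_q>t$, and Scheme 1 keeps all of them. On every path, therefore,

$$
\min\Big\{1,\sum_qD(f_q,\hat f_q)\Big\}\le\min\Big\{1,\sum_q\min(\delta_q,t)\Big\}.
$$

Lemma 2.2 and Jensen's inequality give the bound on $E\,\mathrm{TV}(p,\hat p)$ in (5). Given the frame, $E|\hat I/I-1|\le\int|p-\hat p|$. Also $E\hat I=I$, because $\hat p>0$ almost everywhere on $\{p>0\}$. ∎

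**Remark 1.** Suppose that the $\hat f_q$ are themselves replaced by approximations $\check f_q$, such as re-normalised Tierney–Kadane densities. By Lemma 2.2, (5) still holds after adding

$$
C\Big[E_p\min\Big\{1,\sum_qD(\hat f_q,\check f_q)\Big\}\Big]^{1/2}.
$$

Small standardised errors in the locations and scales of the normal factors thus accumulate through their squares.

**Remark 2.** The rotation cannot be replaced by a reordering of the variables. Let $p$ be a product of identical non-normal densities with finite variance and finite Fisher information. Then $\kappa$ is bounded in $d$, yet in every ordering all $d$ factors are equally non-normal. The method of Ruli et al. (2016) is exact in this case, by correcting every factor.

**Remark 3.** Any linear change of variables may precede the rotation, so (3) is needed only in some linear parameterisation.

## 3 Examples

### 3.1 Multivariate $t$

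The spherical $t$ density with $\nu>2$ degrees of freedom has $\operatorname{tr}\Sigma=d\nu/(\nu-2)$ and $E|\nabla h|^2=d(\nu+d)/(\nu+d+2)$. So (3) holds with $\kappa^2=\nu/(\nu-2)$ in every dimension. This example shows that the decay in (5) can be at best polynomial.

**Proposition 3.1.** *Let $\nu=3$, $N\ge1$ and $d\ge2N+10$. In any frame, let $p'$ have at most $N$ non-normal conditional factors along each path. Then $\mathrm{TV}(p,p')\ge c/N$.*

**Proof.** The factor $f_q$ is a rescaled $t_k$ density with $k=q+2$. For $k\ge9$, the $t_k$ density has a bounded eighth moment and fourth cumulant at least $6/k$.

Suppose that a normal density lies at small squared Hellinger distance $s$ from $t_k$. Comparing quartiles shows that its parameters are bounded. By Cauchy–Schwarz, the first four moments of the two densities differ by at most $C\sqrt s$. Hence $s\ge c/k^2$.

At least $N$ of the factors of $p'$ with $7\le q\le2N+10$ are normal. So $\mathcal D\ge c/N$ on every path, and Lemma 2.2 applies. ∎

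### 3.2 Multimodal and truncated integrands

Let $p$ be any location mixture of $N(\cdot,\mathrm{Id})$ densities whose mixing law has total variance at most $s^2d$. Then $\int|\nabla p|\le\sqrt d$, and (3) holds with $\kappa^2=1+s^2$. The components may be exponentially many and arbitrarily arranged.

Next let $p$ be the standard normal density truncated to a convex set of Gaussian probability $\pi_0$, with $d\ge2$. The set need not contain the origin. Its Gaussian surface area is at most $4d^{1/4}$ (Ball, 1993), and $\Sigma\preceq\mathrm{Id}$ (Brascamp and Lieb, 1976). So (3) holds with $\kappa=5/\pi_0$.

### 3.3 Strongly log-concave integrands

Here the factors to keep are known in advance, and the rate is much better.

**Theorem 3.2.** *Let $h$ be twice continuously differentiable with $\mathrm{Id}\preceq\nabla^2h\preceq\Lambda\,\mathrm{Id}$. In a uniformly random frame, keep the last $N$ factors, and replace every other factor by the normal density with the same mean and variance. The resulting estimate satisfies*

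$$
E|\hat I/I-1|\le C_\Lambda N^{-1/2},
$$

*where $C_\Lambda$ depends only on $\Lambda$.*

**Proof.** By Lemma 2.2, it suffices to prove $ED_\theta\le C_\Lambda/m^2$ on every affine space $F_q$. We may assume that $m$ is large in terms of $\Lambda$.

Under $\mu_q$, let $U=P_q(X-EX)/\sqrt{2m}$. Its negative log-density has Hessian between $2m\,\mathrm{Id}$ and $2\Lambda m\,\mathrm{Id}$. The lower bound gives

$$
\operatorname{var}v(U)\le E|\nabla v(U)|^2/(2m)
$$

for smooth $v$ (Brascamp and Lieb, 1976). It also gives $P(|v-Ev|>s)\le2e^{-ms^2}$ for 1-Lipschitz $v$ (Ledoux, 2001). The upper bound shows that the density is at most $(\Lambda m/\pi)^{m/2}$. By the Cramér–Rao inequality, it also shows that the covariance is at least $\mathrm{Id}/(2\Lambda m)$.

It follows that $V\le1/2$, $\rho\le C/m$, $|b|^2\le C/m^2$ and $Q_4\le C/m^2$. For a symmetric matrix $A$,

$$
\operatorname{cov}(U_i,U^{\mathsf T}AU)^2\le C\|A\|^2/m^3 .
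$$

Maximising over $A$ and summing over $i$ gives $Q_3\le C/m^2$.

Take $r^2=1/(8e\Lambda)$ and condition on $|a|\le r^2/16$. By concentration, this changes the law in total variation, and its moment tensors of order at most four, by amounts exponentially small in $m$. The moment-matched normal densities also change by exponentially small amounts, because of the lower bound on the covariance.

After re-centring, the conditioned law satisfies the hypotheses of Lemma 2.4. A ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$, so $\Gamma\le C2^{-m}/r$. The lemma gives $ED_\theta\le C_\Lambda/m^2$. ∎

### 3.4 GLMM with crossed random effects

Consider the salamander model studied by Ruli et al. (2016), with any number $d$ of animals, each taking part in six pairings:

$$
\operatorname{logit}P(y_{ij}=1\mid x)=o_{ij}+\sigma_fx_i+\sigma_mx_j .
$$

Here $o_{ij}$ collects the fixed effects, and the $x_i$ are independent standardised random effects.

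If the random effects are normal, then for every data set Theorem 3.2 applies with

$$
\Lambda=1+\tfrac32(\sigma_f^2+\sigma_m^2).
$$

Now let them have any density with unit variance and location Fisher information $J$, for instance a standardised Student density or a normal mixture. For data drawn from the model, $E\operatorname{tr}\Sigma\le d$. The prior and likelihood scores are uncorrelated and there are $3d$ observations, so

$$
E|\nabla h|^2\le d\{J+\tfrac34(\sigma_f^2+\sigma_m^2)\}.
$$

The right side of (5) is concave in $\kappa$. By Cauchy–Schwarz, (5) therefore holds on average over the data with

$$
\kappa=1+\{J+\tfrac34(\sigma_f^2+\sigma_m^2)\}^{1/2}.
$$

In both cases the error tends to zero as $N$ grows, uniformly in the number of animals, although the information on each random effect stays fixed.

## 4 Discussion

Under (3) and in a random frame, the non-normality of an integrand takes two forms, up to a small error. One is the shape of a bounded number of scalar factors. The other is the dependence of the remaining locations and scales on earlier coordinates. The first is what scalar re-normalisation is designed to capture, and the number of factors involved does not grow with the dimension.

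The results do not analyse the mode-based algorithm of Ruli et al. (2016), and they give no running time. The conditional locations and scales are themselves integrals. Outside the setting of Theorem 3.2, deciding which factors to keep also requires inspecting them. Remark 1 states how accurately the factors must be supplied. It remains open for which models conditional minimisation reaches that accuracy.

The exponent in (5) is far from the lower bound of Proposition 3.1 and is too small for numerical use. We do not know whether the rate $N^{-1/2}$ of Theorem 3.2 holds under (3) alone.
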